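# A NORMAL LAW FOR STEIN'S ESTIMATE OF LOSS UNDER ARBITRARY LINEAR INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

(Confidence balls about estimators that project or shrink to a polyhedron)

## I. INTRODUCTION

Let $X$ be a $p$-dimensional normal vector with unknown mean $\theta\in\mathbb R^p$ and covariance $I_p$, and let the loss be squared distance. Let $Q$ be a nonempty polyhedron, defined by finitely many inequalities $A_i^t\theta\le b_i$ which $\theta$ may or may not satisfy. Write $P(X)$ for the point of $Q$ nearest to $X$, and $d$ for the codimension of the face whose relative interior contains $P(X)$. Put

$$L=\|P(X)-\theta\|^2,\qquad T=\|X-P(X)\|^2 .$$

Bock [4] showed that shrinking $X$ toward $P(X)$ when $d\ge3$, by an amount depending on $d$ and $T$, gives an estimator that dominates $X$. That is a statement about averages. To learn whether the inequalities helped in the sample at hand, or to report a smaller confidence set, one needs the loss actually incurred.

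Stein's unbiased estimate of $L$ is

$$\hat L=T+p-2d$$

(Stein [18], Meyer and Woodroofe [15]). In Section 8 of [18], Stein also gave an unbiased estimate of $E(\hat L-L)^2$, which here equals $2p+4T-4d$. He suggested that, under suitable conditions and for large $p$, the error of such a loss estimate is approximately normal, and he proposed confidence balls on that basis.

This program has been carried out for estimators of special structure by Beran [2], Beran and Dümbgen [3], and Genovese and Wasserman [9]; see also the review [6]. The closest general result is that of Bellec and Zhang [1]. They bound the variance of the Lasso's model size and construct confidence regions from $\hat L$. Their normal approximation applies when the risk and the degrees of freedom are of smaller order than $p$, so that $\hat L-L$ is essentially $p-\|X-\theta\|^2$.

We prove that for polyhedra Stein's suggestion holds with no conditions. The ratio

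$$\frac{\hat L-L}{\sqrt{2p+4T-4d}}$$

is within $C/\sqrt p$ of the standard normal law in Kolmogorov distance. The constant is the same for every polyhedron and every $\theta$, and the rate cannot be improved. The result also covers the fitted values of the Lasso, for every design matrix and every fixed penalty level. For a general convex penalty it holds after a random rounding of the degrees of freedom, and it can fail without that rounding.

For the positive-part form of Bock's estimator we obtain the same limit at a slower rate. This gives a confidence ball that, at the usual levels, is never larger than the standard one. Its coverage tends to the nominal level uniformly in $Q$ and $\theta$.

The separate terms need not be normal. For instance, if $Q$ closely approximates the ball of radius $\sqrt p$ about $\theta$, then $L$ is nearly $\min(\|X-\theta\|^2,p)$. When $Q$ is a cone and $\theta$ is its apex, concentration of $d$ is due to McCoy and Tropp [14], and central limit theorems for $d$ are given by Goldstein, Nourdin and Peccati [10] and Kabluchko [12]. Han, Sen and Shen [11] give conditions for normality of likelihood ratio statistics under convex constraints.

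Section II states the results. Section III outlines the proofs and Section IV gives them. The supporting lemmas are in the appendix. The noise is Gaussian with known variance throughout.

## II. A CLASS OF CONFIDENCE SETS

Call $P$ a *proximal estimator* if

$$P(x)=\arg\min_y\{\tfrac12\|x-y\|^2+\rho(y)\}$$

for a fixed closed proper convex function $\rho$. Its Jacobian $J$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $I-J(X)$. Given $X$, draw independent Bernoulli variables $\varepsilon_i$ with means $\lambda_i$, and set

$$d=\varepsilon_1+\dots+\varepsilon_p .$$

Define $L$, $T$ and $\hat L$ as before. For projection to a smooth convex set, the conditional mean of $d$ is the average codimension of Kuriki and Takemura [13].

If $P$ is the projection to a polyhedron, every $\lambda_i$ is $0$ or $1$. Then no randomization occurs, and $d$ is the codimension of Section I.

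Below, $\Phi$ is the standard normal distribution function. The letter $C$ denotes universal constants, which may change from line to line.

**THEOREM 1.** *Let $X\sim N(\theta,I_p)$, let $P$ be any proximal estimator, and let $d$ be as above. Put $\hat\sigma=\sqrt{(2p+4T-4d)_+}$. Then, for every $p$ and every $\theta\in\mathbb R^p$,*

$$\sup_z\big|\Pr\{\hat L-L\le z\hat\sigma\}-\Phi(z)\big|\le \frac{C}{\sqrt p}.$$

*Remark.* Thus the ball $\{\theta:\|P(X)-\theta\|^2\le\hat L+z\hat\sigma\}$ has coverage $\Phi(z)+O(p^{-1/2})$, uniformly. The rate is attained at $Q=\mathbb R^p$, where $\Pr\{\hat L\le L\}=\Pr\{\chi^2_p\ge p\}$ differs from $1/2$ by an amount of exact order $p^{-1/2}$.

*Example.* Isotonic regression, convex regression and nonnegative least squares are projections to polyhedra. The fitted vector of the Lasso or generalized Lasso is $X$ minus such a projection (Tibshirani and Taylor [19]). Its Jacobian is again an orthogonal projection, so $p-d$ is the usual degrees of freedom and no randomization occurs. No sparsity or design assumption is needed.

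**THEOREM 2.** *Under the assumptions of Theorem 1, the following hold.*

a) *For every $t>-1$,*

$$E\exp\Big\{\frac12\Big[\frac{tL}{1+t}-tT-(p-2d)\log(1+t)\Big]\Big\}=1 .$$

*Hence, for fixed $t>0$ and $0<\alpha<1$, with probability at least $1-\alpha$,*

$$L\le(1+t)\Big\{T+(p-2d)\frac{\log(1+t)}t+\frac2t\log\frac1\alpha\Big\}.$$

b) *For every $x>0$, $\ \Pr\{|d-Ed|\ge x\}\le2\exp\{-x^2/(Cp)\}$.*

*Remark.* The confidence bound in a) is valid in every dimension. With $\alpha/n$ in place of $\alpha$, it holds simultaneously for $n$ fixed penalties, and so for any choice among them made from the data.

The next theorem treats the shrinkage estimator. With the convention $0/0=0$, put

$$k=(d-2)_+,\qquad \hat c=\frac{k}{\max(k,T)},\qquad \hat\theta=X-\hat c\,(X-P(X)).$$

For a polyhedron this is the positive-part form of the example in [4]. Define

$$\tilde L=p-2\hat cd+\hat c^2T,\qquad \hat v^2=\max\{p,\ 2p-8\hat ck+4\hat c^2(k+T)\}.$$

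**THEOREM 3.** *Under the assumptions of Theorem 1, for $p\ge2$,*

$$\sup_z\big|\Pr\{\tilde L-\|\hat\theta-\theta\|^2\le z\hat v\}-\Phi(z)\big|\le Cp^{-1/4}(\log p)^{3/4}.$$

*Let $q$ be the $1-\alpha$ quantile of $\chi^2_p$, and assume $q\ge p$. Put $R^2=\tilde L+(q-p)\hat v/\sqrt{2p}$. Then the coverage of $\{\theta:\|\hat\theta-\theta\|^2\le R^2\}$ differs from $1-\alpha$ by at most $Cp^{-1/4}(\log p)^{3/4}$. Moreover, for every sample,*

$$R^2\le\min\{\,q-\hat cd,\ \ \hat L+4+(q-p)\,\}.$$

*Remark.* The standard ball has squared radius $q$. So nothing is lost in size when the inequalities are wrong. When they are useful, the squared radius exceeds the estimated loss of the projection by at most $O(\sqrt p)$, for fixed $\alpha$. We do not claim that the rate in Theorem 3 is sharp, or that the coverage is at least $1-\alpha$ for each finite $p$.

**THEOREM 4.** *There are infinitely differentiable convex penalties $\rho_p$, for even $p$, such that at $\theta=0$ the unrounded estimate $T+2\operatorname{tr}J(X)-p$ exceeds $L$ with probability tending to $5/8$. For these penalties, no positive scale estimate makes its error asymptotically standard normal.*

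## III. OUTLINE OF THE PROOF BY PARTS

A. Bock integrates by parts in the directions normal to a face, along which $d$ does not change. To treat the loss we must also move along the face, and then $d$ jumps. At a wall between two regions of the sample space, the direction crossing the wall is tangent to the face on one side and normal to it on the other. The count $d-\varepsilon_i$, which omits that direction, is the same on both sides. Lemma 1 turns this observation into an integration by parts formula with no boundary terms.

B. Applied to the standardized error of the loss estimate, the formula gives an approximate Stein equation for the normal law. Lemma 4 converts it into a bound on the Kolmogorov distance.

C. For $P(X)$ itself, the variance term in the equation is $2(L+T)$ up to a chi-square fluctuation. This gives Theorem 1.

D. Stretching the tangential and normal parts of $X$ by different factors has a Jacobian that depends only on $d$. This gives Theorem 2.

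E. By Theorem 2, the random factor $\hat c$ can be replaced by a constant, to which Part B applies. This gives Theorem 3.

F. An oscillating penalty lets the size of one half of the Jacobian depend on the trace of the other half. This gives Theorem 4.

## IV. PROOF OF THE THEOREMS

**A.** Put $Z=X-\theta$ and $r=X-P(X)$. A subscript $i$ on a vector or a derivative refers to the eigenvector of $I-J(X)$ belonging to $\lambda_i$; see the appendix. Fix a constant $c\in[0,1]$ and define

$$G=2cr-Z,\qquad\gamma_i=2c\varepsilon_i-1,$$

$$S_c=Z^tG-\sum_i\gamma_i,\qquad V_c=\|G\|^2+\sum_i\gamma_i^2 .$$

Then $|\gamma_i|\le1$, and $G$ is a 1-Lipschitz function of $X$. Expanding gives

$$S_c=(p-2cd+c^2T)-\|X-cr-\theta\|^2 .\tag{1}$$

Let $Y$ be a function of $X$ such that, for some $K\ge1$,

$$Y\text{ is }K\text{-Lipschitz}\quad\text{and}\quad KY\ge\sqrt p+\|G\|+\|Z\|.\tag{2}$$

Put $W=S_c/Y$ and $W_i=W+\gamma_i/Y$. Let $f$ be continuously differentiable with bounded derivative. We apply Lemma 1 to the vector fields

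$$v(j,X)=\frac GY\,f\Big(\frac{Z^tG-2cj+p-1}{Y}\Big).$$

When $j=d-\varepsilon_i$, the argument of $f$ is $W_i$. The derivatives needed are

$$\partial_iG_i=2c\lambda_i-1,\qquad\partial_i(Z^tG)=G_i+(2c\lambda_i-1)Z_i .$$

Given $X$, the variable $\varepsilon_i$ has mean $\lambda_i$ and is independent of $d-\varepsilon_i$, hence of $W_i$. So $2c\lambda_i-1$ may be replaced by $\gamma_i$ under the expectation. Lemma 1 becomes

$$
\begin{aligned}
E\sum_i\frac{Z_iG_i-\gamma_i}{Y}f(W_i)
&=E\sum_i\frac{G_i^2+\gamma_iZ_iG_i}{Y^2}f'(W_i)\\
&\quad-E\sum_i\frac{G_i\,\partial_iY}{Y^2}\{f(W_i)+W_if'(W_i)\}.
\end{aligned}\tag{3}
$$

**B.** By the mean value theorem, the left side of (3) equals

$$E[Wf(W)]+E\sum_i\frac{\gamma_iZ_iG_i-\gamma_i^2}{Y^2}f'(W_i^*),$$

where $W_i^*$ lies between $W$ and $W_i$. Both $W_i$ and $W_i^*$ are within $\delta=K/\sqrt p$ of $W$.

Replace $f'(W_i)$ in the first sum on the right of (3), and $f'(W_i^*)$ above, by $f'(W)$. The terms $\gamma_iZ_iG_i$ then cancel, and the remaining coefficient of $f'(W)$ is $V_c/Y^2$. The errors are controlled by two consequences of (2):

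$$\sum_i\frac{G_i^2+2|Z_iG_i|+1}{Y^2}\le K^2,\qquad\sum_i\frac{|G_i\,\partial_iY|}{Y^2}\le K^2\delta .$$

With $\kappa=E|V_c/Y^2-1|$, we obtain

$$
\begin{aligned}
|E[Wf(W)-f'(W)]|&\le\kappa\|f'\|_\infty+K^2E\sup_{|s|\le\delta}|f'(W+s)-f'(W)|\\
&\quad+K^2\delta\,E\sup_{|s|\le\delta}\{|f(W+s)|+|W+s|\,|f'(W+s)|\}.
\end{aligned}\tag{4}
$$

Also $V_c/Y^2\le K^2$, and $W$ has all moments. Lemma 4 therefore gives

$$\sup_z|\Pr\{S_c/Y\le z\}-\Phi(z)|\le C_K\big(p^{-1/2}+E|V_c/Y^2-1|\big),\tag{5}$$

where $C_K$ depends only on $K$.

**C.** *Proof of Theorem 1.* Take $c=1$. Then $S_1=\hat L-L$ and $V_1=\|G\|^2+p$. Since $Z=r+(P(X)-\theta)$ and $G=r-(P(X)-\theta)$, we have

$$V:=2(L+T)=\|G\|^2+\|Z\|^2 .$$

The function $Y=\sqrt{\max(V,p/2)}$ satisfies (2) with $K=3$. Furthermore

$$|V_1-Y^2|\le2\,\big|\|Z\|^2-p\big|,\qquad\Pr\{V<p/2\}\le\Pr\{\|Z\|^2<p/2\}\le8/p .$$

So $E|V_1/Y^2-1|\le4\sqrt{2/p}$. By (5), $U=S_1/\sqrt V$ satisfies

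$$\sup_z|\Pr\{U\le z\}-\Phi(z)|\le C/\sqrt p.\tag{6}$$

It remains to replace $V$ by $2p+4T-4d$, which equals $V+2S_1$. Put $a=2/\sqrt V$ and $a_p=\sqrt{8/p}$. By (6), outside an event of probability at most $C/\sqrt p$ we have $a\le a_p$ and $U>-1/a_p$. There

$$S_1/\hat\sigma=U/\sqrt{1+aU}.$$

This is an increasing function of $U$, with inverse

$$z\mapsto \tfrac12az^2+z\sqrt{1+a^2z^2/4}.$$

The inverse lies between $z$ and $z+az^2$. Hence, off the exceptional event,

$$\{U\le z\}\subset\{S_1\le z\hat\sigma\}\subset\{U\le z+a_pz^2\}.$$

For $z\ge-1/(2a_p)$ we have $\Phi(z+a_pz^2)-\Phi(z)\le a_pz^2\Phi'(z/2)\le Ca_p$. So (6) proves the theorem in this range. For smaller $z$, both $\Pr\{S_1\le z\hat\sigma\}$ and $\Phi(z)$ are at most $C/\sqrt p$ by monotonicity. ∎

**D.** *Proof of Theorem 2.* In Lemma 2 take $a=(1+t)^{-1/2}$, $b=(1+t)^{1/2}$ and $y=0$. Since $ab=1$, the cross term between $P(X)-\theta$ and $r$ cancels, and the identity in a) results. The confidence bound follows from Markov's inequality.

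Next take $a=1$ and $b=1+s$ in Lemma 2, with $|s|\le1/2$. Use $\log(1+s)\ge s-s^2$. For any fixed vector $y_0$, the choice $y=-sy_0$ gives

$$E\exp\big\{s\,[d-Z^t(r-y_0)]-s^2\,[d+\tfrac12\|r-y_0\|^2]\big\}\le1.\tag{7}$$

Let $r_0=r-Er$ and $1\le u\le p$. The Gaussian Poincaré inequality gives $E\|r_0\|^2\le p$, and Stein's lemma gives $EZ^tr_0=Ed$. Apply Lemma 3 to $\|r_0\|$ and to $\|Z\pm r_0\|$, noting that $4Z^tr_0=\|Z+r_0\|^2-\|Z-r_0\|^2$. With probability at least $1-6e^{-u}$,

$$\|r_0\|^2\le Cp,\qquad|Z^tr_0-Ed|\le C\sqrt{pu}.$$

Apply Markov's inequality to (7), with $y_0=Er$ and $s=\pm\frac12\sqrt{u/p}$. Outside a further event of probability $2e^{-u}$, we get $|d-Z^tr_0|\le C\sqrt{pu}$. Thus

$$\Pr\{|d-Ed|>C\sqrt{pu}\}\le8e^{-u}.$$

For $u>p$ this is trivial, because $0\le d\le p$. Adjusting the constant gives b). ∎

**E.** *Proof of Theorem 3.* We may assume that $p$ is large. Put $u=\log p$ and

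$$\xi=Z^tr-d,\qquad\eta=\|Z\|^2-p .$$

Then $S_c=2c\xi-\eta$. By (1), the error of $\tilde L$ is $S_{\hat c}$. Define the constants

$$k_0=Ed,\quad t_0=ET,\quad c_0=\frac{k_0}{\max(k_0,t_0)},\quad M=k_0+t_0+\sqrt{pu}.$$

Note that $c_0t_0\le k_0\le p$. Hence $c_0^2M\le3p$.

By Theorem 2 b) and Lemma 3, outside an event of probability $C/p$,

$$|d-k_0|+|k-k_0|+|\eta|\le C\sqrt{pu},\qquad|T-t_0|\le C\sqrt{Mu}.$$

In particular $d+T\le CM$. Use (7) with $y_0=0$ and $s=\pm\frac12\sqrt{u/M}$. Outside a further event of probability $2/p$, it gives

$$|\xi|\le C\sqrt{Mu}.$$

We work on the event $\Omega$ where all these bounds hold. First,

$$|\hat c-c_0|\le C\,\frac{\sqrt{pu}+\sqrt{Mu}}M.\tag{8}$$

If $k_0+t_0\le\sqrt{pu}$, this follows from $|\hat c-c_0|\le1$. Otherwise $\max(k_0,t_0)\ge M/4$, and it follows from

$$|\hat c-c_0|\le\frac{2|k-k_0|+|T-t_0|}{\max(k_0,t_0)}.$$

Since $M\ge\sqrt{pu}$, we conclude that

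$$|S_{\hat c}-S_{c_0}|=2|\hat c-c_0|\,|\xi|\le Cp^{1/4}u^{3/4},\qquad|S_{c_0}|\le C\sqrt{pu}.\tag{9}$$

Next we compare the variances. Let

$$\Psi(c,j,t)=2p-8cj+4c^2(j+t),\qquad\Psi_0=\Psi(c_0,k_0,t_0)\le2p .$$

Expansion gives $V_{c_0}=\Psi(c_0,d,T)+\eta-4c_0\xi$. Because $c_0^2M\le3p$, both $V_{c_0}$ and $\Psi(c_0,k,T)$ are within $C\sqrt{pu}$ of $\Psi_0$.

We also have $\hat cT\le k$ and $k+c_0T\le C\min(M,p)$. So (8) gives

$$|\Psi(\hat c,k,T)-\Psi(c_0,k,T)|\le C|\hat c-c_0|(k+c_0T)\le C\sqrt{pu}.$$

If $c_0<1$, then $c_0t_0=k_0$ and $\Psi_0=2p-4c_0(1-c_0)k_0\ge p$. If $c_0=1$, then $V_{c_0}\ge p$, so $\Psi_0\ge p-C\sqrt{pu}$. In either case the constant $v_0^2=\max(p,\Psi_0)$ satisfies

$$|V_{c_0}-v_0^2|+|\hat v^2-v_0^2|\le C\sqrt{pu}\quad\text{on }\Omega.\tag{10}$$

Now apply (5) with $c=c_0$ and

$$Y=\max\{v_0,\ (\sqrt p+\|G\|+\|Z\|)/K\}.$$

On $\Omega$ we have $\|G\|^2\le V_{c_0}\le Cp$ and $\|Z\|^2\le Cp$. So, for a large enough universal $K$, condition (2) holds and $Y=v_0$ on $\Omega$. The ratio $V_{c_0}/Y^2$ is bounded everywhere. By (5) and (10), $S_{c_0}/v_0$ is therefore within $C\sqrt{u/p}$ of the normal law in Kolmogorov distance.

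By (9) and (10),

$$|S_{\hat c}/\hat v-S_{c_0}/v_0|\le Cp^{-1/4}u^{3/4}\quad\text{on }\Omega .$$

This proves the first assertion. The coverage statement follows, because the classical Berry–Esseen theorem gives $\Phi((q-p)/\sqrt{2p})=1-\alpha+O(p^{-1/2})$, uniformly in $\alpha$.

Finally, $\hat cT\le k\le d$ implies $\hat v^2\le2p$ and $\tilde L\le p-\hat cd$. Also

$$\tilde L-\hat L=(1-\hat c)\{2d-(1+\hat c)T\}.$$

This vanishes if $\hat c=1$. Otherwise $\hat cT=k$ and $T\ge k$, so it is at most $2(d-k)\le4$. The two bounds on $R^2$ follow. ∎

**F.** *Proof of Theorem 4.* Let $p=2m$, and use the standard coordinates. Choose a smooth $\chi_m:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1/m]$ and to $0$ on $[0,\infty)$. For $a,b>0$ define

$$y_1(x)=m^{-1/2}\sum_{i\le m}\cos(x_i/a),\qquad y_2(x)=m^{-1/2}\sum_{i>m}\cos(x_i/b),$$

$$\varphi=-\frac{\sqrt m}4\{a^2y_1+b^2\chi_m(y_1)\,y_2\}.$$

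For fixed $m$ and $a$, the Hessian of $\varphi$ is, up to a uniform error $O(b)$, diagonal. Its entries are $\frac14\cos(x_i/a)$ for $i\le m$ and $\frac14\chi_m(y_1)\cos(x_i/b)$ for $i>m$.

So for small $b$, the function $\psi=\frac14\|x\|^2+\varphi$ has Hessian between $\frac16I$ and $\frac56I$. Let $\psi^*$ be its convex conjugate. Then $P=\nabla\psi$ is the proximal estimator of the smooth convex penalty $\psi^*-\frac12\|\cdot\|^2$.

At $\theta=0$, the error of the unrounded estimate is

$$D=T+2\operatorname{tr}J-p-L=2\Delta\varphi(X)-2X^t\nabla\varphi(X).$$

Let $b\to0$ and then $a\to0$. The gradient of $\varphi$ tends uniformly to zero. By the Riemann–Lebesgue lemma, the arguments of the cosines converge in law, modulo $2\pi$, to independent uniform variables.

Now let $m\to\infty$, choosing $a=a_m$ and $b=b_m$ by a diagonal argument. The central limit theorem shows that $2D/\sqrt m$ converges in law to

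$$N_1+1\{N_1<0\}\,N_2,$$

where $N_1$ and $N_2$ are independent $N(0,\frac12)$ variables. This limit has no atom at zero. It is positive with probability

$$\tfrac12+\Pr\{N_1<0<N_1+N_2\}=\tfrac12+\tfrac18 .\qquad∎$$

## V. APPENDIX

*Definitions.* By Moreau [16], a proximal estimator is the gradient of a convex function and is 1-Lipschitz. This gives the properties of $J$ stated in Section II.

For projection to a polyhedron, the points that project into the relative interior of a given face form a convex set with nonempty interior. On that set $P$ is the orthogonal projection to the affine hull of the face. Thus $I-J$ is almost everywhere an orthogonal projection whose rank is the codimension of the face.

Choose measurably an orthonormal eigenbasis $e_1,\dots,e_p$ of $I-J(X)$, with eigenvalues $\lambda_i$. For a vector field $v$ and a function $h$, write

$$v_i=e_i^tv,\qquad\partial_ih=e_i^t\nabla h,\qquad\partial_iv_i=e_i^t(\nabla v)e_i .$$

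The basis itself is never differentiated.

**LEMMA 1.** *For $j=0,\dots,p-1$, let $v(j,\cdot)$ be a locally Lipschitz vector field. Assume that it and its first derivatives have polynomial growth. Then*

$$E\sum_iZ_i\,v_i(d-\varepsilon_i,X)=E\sum_i\partial_iv_i(d-\varepsilon_i,X).$$

*Proof.* Piola's identity ([8], Section 8.1.4) states that the rows of the cofactor matrix of $\nabla F$ are divergence free, for any smooth map $F:\mathbb R^p\to\mathbb R^p$. Thus, for a compactly supported Lipschitz field $w$,

$$\int\operatorname{tr}\{(\operatorname{cof}\nabla F)^t\,\nabla w\}\,dx=0 .$$

This remains true for Lipschitz $F$, since the gradients of its mollifications converge boundedly almost everywhere.

For real $\zeta$, take $F(x)=x+(\zeta-1)(x-P(x))$. In the basis $e_i$ its Jacobian is diagonal, with entries $1-\lambda_i+\zeta\lambda_i$. Its cofactor matrix is therefore diagonal, with entries

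$$\prod_{l\ne i}(1-\lambda_l+\zeta\lambda_l)=E[\zeta^{\,d-\varepsilon_i}\mid X].$$

Let $w$ be $v(j,\cdot)$ times the density of $X$. This is permitted by a cutoff argument, because the cofactors are bounded. We obtain

$$E\sum_i\zeta^{\,d-\varepsilon_i}\{\partial_iv_i(j,X)-Z_iv_i(j,X)\}=0 .$$

The left side is a polynomial in $\zeta$. Take the coefficient of $\zeta^j$ and sum over $j$. ∎

*Remark.* For projection to a polyhedron, $r_i=0$ whenever $\varepsilon_i=0$. The choice $v(j,x)=h(j+1,x)(x-P(x))$ then gives

$$E[(Z^tr-d)\,h(d,X)]=E[r^t\nabla h(d,X)].$$

This is the identity that underlies the proof in [4].

**LEMMA 2.** *For $a,b>0$ and $y\in\mathbb R^p$,*

$$E\Big[a^{p-d}b^{d}\exp\big\{\tfrac12\|Z\|^2-\tfrac12\|a(P(X)-\theta)+br+y\|^2\big\}\Big]=1 .$$

*Proof.* The map $x\mapsto a(P(x)-\theta)+b(x-P(x))+y$ is Lipschitz and is the gradient of a strongly convex function. It is therefore a bi-Lipschitz bijection of $\mathbb R^p$. Its Jacobian determinant is

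$$\prod_i\{a(1-\lambda_i)+b\lambda_i\}=E[a^{p-d}b^d\mid X].$$

Make this change of variables in the integral of the standard normal density. ∎

*Remark.* This is a finite-dimensional case of the Gaussian change of variables formula of Ramer [17]. For a cone with apex $\theta$ it gives the exponential moment identities of [14].

**LEMMA 3.** *Let $F$ be a nonnegative 2-Lipschitz function of $X$, and let $u\ge1$. With probability at least $1-2e^{-u}$,*

$$|F^2-EF^2|\le C\big(\sqrt{u\,EF^2}+u\big).$$

*Proof.* Gaussian concentration gives $|F-EF|\le2\sqrt{2u}$ with that probability. The Poincaré inequality gives $0\le\sqrt{EF^2}-EF\le2$. Combine these and factor the difference of squares. ∎

**LEMMA 4.** *Let $EW^2<\infty$, $K\ge1$, $0<\delta\le K$ and $0\le\kappa\le K^2+1$. Suppose that (4) holds for every continuously differentiable $f$ with bounded derivative. Then*

$$\Delta:=\sup_z|\Pr\{W\le z\}-\Phi(z)|\le C_K(\kappa+\delta).$$

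*Proof.* We use Stein's method with a smoothing and absorption argument, as in Bolthausen [5]. Taking $f(x)=x$ in (4) gives

$$EW^2\le1+\kappa+2K^2\delta\,(E|W|+\delta).$$

Hence $E|W|\le C_K$.

Put $\epsilon=4K^2\delta$. Let $h$ equal $1$ on $(-\infty,z]$, equal $0$ on $[z+\epsilon,\infty)$, and be linear between. Let $N$ be standard normal, and let $f$ be the bounded solution of

$$f'(x)-xf(x)=h(x)-Eh(N).$$

By Lemma 2.4 of [7], $\|f\|_\infty\le\sqrt{\pi/2}\,\|h-Eh(N)\|_\infty\le2$ and $\|f'\|_\infty\le2\|h-Eh(N)\|_\infty\le2$. The differential equation then gives

$$\sup_{|s|\le\delta}|f'(x+s)-f'(x)|\le2\delta(1+|x|)+\frac\delta\epsilon\,1\{z-\delta\le x\le z+\epsilon+\delta\}.$$

The probability that $W$ lies in this interval is at most $2\Delta+\epsilon+2\delta$. Substitution in (4) yields

$$|Eh(W)-Eh(N)|\le2\kappa+C_K\delta+\tfrac14(2\Delta+\epsilon+2\delta).$$

Finally, $\Delta$ is at most $\epsilon$ plus the supremum of the left side over $z$. Thus $\Delta\le\frac12\Delta+2\kappa+C_K\delta$, which proves the lemma. ∎
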